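\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\Haus}{\mathsf{Haus}}
\newcommand{\lkp}{\mathsf{LkP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Learning Latent Polytopes in Polynomial Time\\ at the Optimal Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
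In the latent $k$-polytope problem, we see noisy copies of points from an unknown polytope $K$ of diameter $\Delta$ and must find its $k$ vertices. A fraction $w_0$ of the hidden points lies near each vertex, and the rest may be anywhere in $K$. When each vertex is $\delta\Delta$ away from the convex hull of the others, Bhattacharyya, Kannan and Kumar solve the problem in time $k^{O(1/\delta^2)}$ times a polynomial, for noise level $\sigma=O(\delta^2\Delta\sqrt{w_0/k})$.

We give algorithms that run in time polynomial in all parameters and have optimal error. For adversarial noise of bounded spectral norm, we learn $K$ within Hausdorff distance $O(\sigma/\sqrt{w_0})$, even if a fraction $w_0/8$ of the data is arbitrary. For Gaussian noise, we learn $K$ within $O(\sigma\sqrt{\log(1/w_0)})$, and a similar bound holds for topic models. Neither result needs separation. Under separation, we also find $k$ and the vertices, with error larger by a factor $O(1/\delta)$. For Gaussian noise and $w_0=\Theta(1/k)$, the required ratio $\Delta/\sigma$ thus drops from $k/\delta^2$ to $\sqrt{\log k}/\delta^2$.

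The main tool for Gaussian noise is a test of logarithmic degree for pairs of samples. It runs in polynomial time although the moment tensors of the hidden points need not have low rank. We prove that both Hausdorff bounds are tight, the second among algorithms using polynomially many samples. We also show that any algorithm that sees $K$ only through an optimization oracle needs $k^{\Omega(1/\delta^2)}$ queries.
\end{abstract}

\section{Introduction}
Many latent variable models hide a polytope. In a topic model, the vertices are the topics, a document is a convex combination of topics, and its word frequencies are a noisy copy of this combination. Clustering and mixed membership models have the same form \cite{BK20}. The \emph{latent $k$-polytope} problem ($\lkp$) asks for the vertices $M_{\cdot,1},\dots,M_{\cdot,k}$ of a polytope $K\subseteq\R^d$, given noisy copies $A_{\cdot,j}$ of latent points $P_{\cdot,j}\in K$. A single data point may be much farther from $K$ than the diameter $\Delta$ of $K$.

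The first algorithms required $K$ to be a simplex \cite{BK20,BBKWZ21}. Bhattacharyya, Kannan and Kumar \cite{BKK23} require only that $K$ be \emph{$\delta$-well-separated}: each vertex is at distance at least $\delta\Delta$ from the convex hull of the others. They turn the data into an approximate optimization oracle, query it in random directions, and analyze the answers with their Random Separating Hyperplane theorem. This takes $k^{O(1/\delta^2)}$ queries, and the noise must be small enough to absorb a factor $\sqrt k$.

We remove both costs. We then show that random noise can be much larger still. In each case we first solve the \emph{Hausdorff problem}, which is to find a set $X$ whose convex hull $\CH(X)$ is close to $K$ in Hausdorff distance. The vertices are then read off from $X$.

\subsection{Spectrally bounded noise}
\begin{defn}\label{def:inst}
Points $A_{\cdot,1},\dots,A_{\cdot,n}$ form a \emph{$(w_0,\eps)$-instance} for $K$ if there are a set $G\subseteq[n]$ with $n-|G|\le w_0n/8$ and latent points $P_{\cdot,j}\in K$, $j\in G$, such that:
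\begin{itemize}
\item[(a)] for each vertex $M_{\cdot,\ell}$, the set $C_\ell=\{j\in G:|P_{\cdot,j}-M_{\cdot,\ell}|\le\eps\}$ has size at least $w_0n$;
\item[(b)] $\sum_{j\in G}\big(u\cdot(A_{\cdot,j}-P_{\cdot,j})\big)^2\le w_0n\,\eps^2$ for every unit vector $u$.
\end{itemize}
\end{defn}
Points outside $G$ are arbitrary outliers. The model of \cite{BKK23} is the case $G=[n]$ and $\eps=\sigma_0/\sqrt{w_0}$, where $\sigma_0=\|\mathbf A-\mathbf P\|/\sqrt n$ and $\|\cdot\|$ is the spectral norm.

\begin{theorem}[Spectrally bounded noise]\label{thm:spec}
There is a deterministic polynomial time algorithm which, given $w_0$, $\eps>0$ and a $(w_0,\eps)$-instance for $K$, returns a set $X$ of at most $n$ points with $\Haus(\CH(X),K)\le13\eps$.
\end{theorem}

Neither the error nor the running time depends on $k$. The algorithm moves all data points into the set of averages of large subsets of the data, minimizing the spectral norm of the total movement. No single point need end up near its latent point. But the average over each $C_\ell$ moves very little, and so the convex hull of the moved points reaches every vertex.

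\subsection{Gaussian noise and topic models}
For adversarial noise the factor $1/\sqrt{w_0}$ is unavoidable. Our main result replaces it by $\sqrt{\log(1/w_0)}$ for random noise. Call a distribution $\mu$ on $K$ \emph{$(w_0,\eps)$-proximate} if it gives mass at least $w_0$ to the ball of radius $\eps$ around each vertex. Nothing else is assumed about $\mu$. In this setting we take $w_0\le1/2$ and $k\le1/w_0$. The latter is automatic when the balls are disjoint.

\begin{theorem}[Gaussian noise]\label{thm:gauss}
Let $\mu$ be $(w_0,\eps)$-proximate, where $\eps\ge\sigma\sqrt{\log(1/w_0)}$. Suppose we receive independent samples $P+N(0,\sigma^2I)$ with $P\sim\mu$. There is an algorithm using $\poly(d,1/w_0,\Delta/\eps)$ samples and time which, with probability at least $0.9$, returns a set $X$ with $\Haus(\CH(X),K)=O(\eps)$.
\end{theorem}

The algorithm is given $w_0,\eps,\sigma$ and an upper bound on $\Delta$. The only property of the Gaussian that it uses is that one sample can be split into several independent, noisier ones. The general statement is as follows.

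\begin{theorem}[Learning from views]\label{thm:views}
Let $\mu$ be $(w_0,\eps)$-proximate and let $T=10\lceil\log(1/w_0)\rceil+1$. Suppose each sample consists of $T$ \emph{views} $A^{(1)},\dots,A^{(T)}$ of a point $P\sim\mu$. Given $P$, the views are i.i.d., with mean $P$ and covariance at most $\eps^2I$. Their distribution is unknown and may depend on $P$. Then the conclusion of Theorem~\ref{thm:gauss} holds.
\end{theorem}

A document can also be split, by dividing its words into groups.

\begin{corollary}[Topic models]\label{cor:topic}
Let the vertices of $K$ be probability vectors with entries at most $p_{\max}$. Suppose each document has $m\ge T$ words, drawn independently from its own $P\sim\mu$. If $\mu$ is $(w_0,\eps)$-proximate and $\eps\ge\sqrt{p_{\max}\log(1/w_0)/m}$, then the conclusion of Theorem~\ref{thm:gauss} holds.
\end{corollary}

The corollary assumes no anchor words, no linear independence of the topics and no Dirichlet prior. The document length it needs grows like $\log(1/w_0)$, where an argument through the spectral norm needs $1/w_0$.

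\begin{framed}
\noindent{\bf Anchor Averaging Algorithm}
\begin{enumerate}
\item Use the samples to learn a test for pairs of samples (Section~\ref{sec:test}).
\item Draw $O((d/w_0)\log(1/w_0))$ new samples, called \emph{anchors}.
\item Test each anchor against many new samples. If at least a $w_0/4$ fraction of them are accepted, add to $X$ the average of the last views of the accepted samples.
\end{enumerate}
\end{framed}

\paragraph{Why can the test be learnt in polynomial time?}
Let $e$ be the difference of the two latent points. The test looks at estimates of $e,e^{\otimes2},\dots,e^{\otimes r}$, where $r\approx\log(1/w_0)$. As in the work of Liu and Li \cite{LL22} on mixtures, it projects to a small subspace after each tensor product. For a mixture, $e$ takes only $k^2$ values, and their tensor powers span a small subspace. For a latent polytope this span can have dimension $k^{\Omega(r)}$ (see the Appendix).

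We therefore interleave testing with learning. Before learning a subspace, we discard the pairs whose current feature vector has estimated squared length above a threshold $\Lambda$. This bounds the trace of the second moment matrix, so only about $\Lambda$ directions matter. In turn, a squared length in dimension $\Lambda$ can be estimated within about $\sqrt\Lambda$, by the inner product of two independent copies. Both estimates lose a factor $\poly(1/w_0)$. Since $\sqrt\Lambda$ is much smaller than $\Lambda$, one polynomial value of $\Lambda$ works in every round.

\subsection{Learning the vertices}
\begin{theorem}[From Hausdorff distance to vertices]\label{thm:vert}
Let $K$ be $\delta$-well-separated, and let $X$ be a finite set with $\Haus(\CH(X),K)\le\rho$, where $0<\rho<\delta^2\Delta/40$. Given $X,\rho,\delta$, we can find in polynomial time a set $Q\subseteq X$ of exactly $k$ points, one within distance $10\rho/\delta$ of each vertex of $K$.
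\end{theorem}

So in each of the models above, if $\eps\le c\delta^2\Delta$ for a small constant $c$, we find $k$ and all the vertices within $O(\eps/\delta)$. In comparison, \cite{BKK23} takes $k$ as input, needs $\eps\le c\delta^2\Delta/\sqrt k$ with $\eps=\sigma_0/\sqrt{w_0}$, and guarantees error $\delta\Delta/5$.

\paragraph{Can the guarantees be improved?}
Section~\ref{sec:lower} has the formal versions of the following statements.

\begin{theorem}[Lower bounds (Informal)]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] On $(w_0,\eps)$-instances, Hausdorff error $\Omega(\eps)$ and vertex error $\Omega(\eps/\delta)$ are unavoidable.
\item[(ii)] Under Gaussian noise, Hausdorff error $\Omega(\sigma\sqrt{\log(1/w_0)})$ is unavoidable with polynomially many samples.
\item[(iii)] Learning a $\delta$-well-separated polytope from an exact optimization oracle takes $k^{\Omega(1/\delta^2)}$ queries.
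\end{itemize}
\end{theorem}

By (i), $\eps=\Theta(\delta^2\Delta)$ is the threshold for the accuracy sought in \cite{BKK23}. That paper asks whether its exponential dependence on $1/\delta$ can be improved. By (iii), the number of oracle queries cannot. By our upper bounds, the dependence disappears once the algorithm uses the data points themselves.

\subsection{Related Work}
Bhattacharyya and Kannan \cite{BK20} formulated the latent simplex problem. They observed that the convex hull of the averages of large subsets of the data is close to $K$. That polytope can have exponentially many vertices, and their algorithm for extracting $k$ of them loses a factor $\poly(k)$. Bakshi et al.\ \cite{BBKWZ21} improved the running time, and \cite{BKK21} studied how to find $k$. The spectral noise condition goes back to work on clustering \cite{KK10,AS12}. Saberi et al.\ \cite{SNMK25} study the sample complexity when $\mu$ is uniform on a simplex and the noise is Gaussian.

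The convex program and the reweighting step in Section~\ref{sec:spec} are adapted from Steinhardt, Charikar and Valiant \cite{SCV18}, who use them to estimate the mean of one cluster among outliers. Filtering of outliers goes back to \cite{DKKLMS16}. Our contribution in that section is to show that the solution recovers the whole polytope, although most latent points may belong to no cluster. Theorem~\ref{thm:vert} plays the role of the soft convex hull procedure of \cite{BKK23}.

For mixtures of $k$ spherical Gaussians, separation of order $\sqrt{\log k}$ is the threshold for polynomial sample complexity \cite{RV17}. It is reached in quasi-polynomial time in \cite{DKS18,HL18,KSS18}. Liu and Li \cite{LL22} reach $(\log k)^{1/2+c}$ in polynomial time. Diakonikolas and Kane \cite{DK24} reach $\sqrt{\log k}$ when the distances between the means are comparable. We take from \cite{LL22} the use of differences of samples and of repeated projections of tensor products. Both \cite{LL22} and \cite{DK24} rely on the latent distribution having few atoms, and the main point of Section~\ref{sec:test} is to do without this. Inner products of independent copies are a standard device in high dimensional testing \cite{CQ10}. The proof of Theorem~\ref{thm:lower}(ii) uses the standard method of matching moments (see \cite{WY20}).

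\section{Preliminaries}
We write $|x|$ for the Euclidean norm, $B$ for the unit ball and $\Pi_V$ for the orthogonal projection onto a subspace $V$. Logarithms are to base $2$ unless written $\ln$. The support function of a compact convex set $K$ is $h_K(u)=\max_{y\in K}u\cdot y$. For two such sets, $K'\subseteq K+\rho B$ if and only if $h_{K'}(u)\le h_K(u)+\rho$ for all unit $u$. The Hausdorff distance $\Haus(K,K')$ is the least $\rho$ for which this holds in both directions. For algorithms that draw real valued samples, time counts arithmetic operations. We have not optimized constants or the degrees of polynomials.

Section~\ref{sec:spec} proves Theorem~\ref{thm:spec}. Section~\ref{sec:test} constructs the test for pairs, and Section~\ref{sec:views} uses it to prove Theorem~\ref{thm:views} and its consequences. Section~\ref{sec:vert} proves Theorem~\ref{thm:vert}. The lower bounds are in Section~\ref{sec:lower} and open problems are in Section~\ref{sec:open}.

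\section{From Spectrally Bounded Noise to the Hausdorff Problem}\label{sec:spec}
In this section we prove Theorem~\ref{thm:spec}. Put $n_0=w_0n$. The \emph{weight} of a nonnegative vector $\alpha\in\R^n$ is $\sum_j\alpha_j$. We write $A_{\cdot,\alpha}=\sum_j\alpha_jA_{\cdot,j}/\sum_j\alpha_j$, and similarly for other matrices.

\begin{fact}\label{fact:avg}
Suppose $\sum_jq_j(u\cdot E_{\cdot,j})^2\le c\,n_0\eps^2$ for all unit $u$. If $0\le\alpha\le q$ has weight $a$, then $|E_{\cdot,\alpha}|\le\eps\sqrt{cn_0/a}$.
\end{fact}
\begin{proof}
By convexity, $(u\cdot E_{\cdot,\alpha})^2\le\frac1a\sum_j\alpha_j(u\cdot E_{\cdot,j})^2$ for every $u$.
\end{proof}

For $q\in[0,1]^n$, define
\[
Z(q)=\{A_{\cdot,\alpha}:0\le\alpha\le q,\ \alpha\text{ has weight }n_0/2\}+3\eps B.
\]
Let $W$ range over positive semidefinite matrices of trace $1$, and write $|x|_W^2=x^{\top}Wx$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
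\min_{X_{\cdot,1},\dots,X_{\cdot,n}\in Z(q)}\ \max_W\ \sum_jq_j|A_{\cdot,j}-X_{\cdot,j}|_W^2
=\max_W\ \sum_jq_j\min_{y\in Z(q)}|A_{\cdot,j}-y|_W^2 .
\end{equation}
Both sides are convex programs over slices of boxes, balls and positive semidefinite matrices. The ellipsoid method \cite{GLS88} solves them, and each inner minimum, within $n_0\eps^2/(10n)$ in polynomial time. Comparing the value with $3n_0\eps^2$, we obtain one of two outcomes.
\begin{itemize}
\item[(O1)] Points $X_{\cdot,j}\in Z(q)$ with $\sum_jq_j(u\cdot(A_{\cdot,j}-X_{\cdot,j}))^2\le4n_0\eps^2$ for all unit $u$.
\item[(O2)] A matrix $W$ and scores $0\le s_j\le\min_{y\in Z(q)}|A_{\cdot,j}-y|_W^2$ with $\sum_jq_js_j>2n_0\eps^2$.
\end{itemize}

\begin{framed}
\noindent{\bf Spectral Projection Algorithm}
\begin{enumerate}
\item Set $q_j=1$ for all $j$.
\item Solve \eqref{eq:minimax}. In case (O1), return $X=\{X_{\cdot,1},\dots,X_{\cdot,n}\}$.
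\item In case (O2), let $s_{\max}=\max\{s_j:q_j>0\}$. Multiply each nonzero $q_j$ by $1-s_j/s_{\max}$ and go to Step 2.
\end{enumerate}
\end{framed}

Each round sets another $q_j$ to zero, so there are at most $n$ rounds. We may round the scores down to multiples of $n_0\eps^2/(10n)$, which keeps the bit length of $q$ polynomial.

\begin{claim}\label{cl:inv}
Throughout the algorithm, $\sum_{j\in G}(1-q_j)\le\sum_{j\notin G}(1-q_j)\le n_0/8$. Moreover, for each $\ell$ there is a vector $0\le\alpha\le q$ of weight $n_0/2$ with $|A_{\cdot,\alpha}-M_{\cdot,\ell}|\le3\eps$.
\end{claim}
\begin{proof}
The first statement holds at the start. Suppose it holds now. Then $q$ has weight at least $7n_0/8$ on $C_\ell$, so we can choose $\alpha$ supported on $C_\ell$. Definition~\ref{def:inst} and Fact~\ref{fact:avg} give $|A_{\cdot,\alpha}-M_{\cdot,\ell}|\le(1+\sqrt2)\eps$, which proves the second statement.

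It follows that $K\subseteq Z(q)$. So in case (O2),
\[
\sum_{j\in G}q_js_j\le\sum_{j\in G}|A_{\cdot,j}-P_{\cdot,j}|_W^2\le n_0\eps^2<\sum_{j\notin G}q_js_j .
\]
Step 3 therefore removes less weight from $G$ than from its complement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Consider the final $q$. Fix $\ell$ and take $\alpha$ from Claim~\ref{cl:inv}. By (O1) and Fact~\ref{fact:avg}, $|X_{\cdot,\alpha}-A_{\cdot,\alpha}|\le\sqrt8\,\eps$. Hence $K\subseteq\CH(X)+6\eps B$.

For the other inclusion, fix a unit vector $u$ and sort the data by decreasing $u\cdot A_{\cdot,j}$. Let $\alpha$ be the first $n_0/4$ units of the weight of $q$, and let $\beta$ be the next $n_0/4$ units. Put $f=u\cdot(A_{\cdot,\alpha}+A_{\cdot,\beta})/2$, so that $h_{Z(q)}(u)=f+3\eps$. By (O1) and Fact~\ref{fact:avg},
\[
u\cdot A_{\cdot,\alpha}\le u\cdot X_{\cdot,\alpha}+4\eps\le f+7\eps,
\qquad\text{and so}\qquad u\cdot A_{\cdot,\beta}\ge f-7\eps .
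\]
The restriction $\alpha'$ of $\alpha$ to $G$ has weight at least $n_0/8$, and it precedes $\beta$ in the order. Thus
\[
u\cdot A_{\cdot,\beta}\le u\cdot A_{\cdot,\alpha'}\le u\cdot P_{\cdot,\alpha'}+\sqrt8\,\eps\le h_K(u)+3\eps .
\]
Together these give $h_{Z(q)}(u)\le h_K(u)+13\eps$. Since $X\subseteq Z(q)$, the theorem follows.
\end{proof}

\section{A Test for Pairs of Samples}\label{sec:test}
In this section and the next, we work in the model of Theorem~\ref{thm:views} and scale so that $\eps=1$. A \emph{pair} consists of two independent samples. We denote their views by $A^{(t)}$ and $A'^{(t)}$, their latent points by $\omega=(P,P')$, and the difference by $e=P-P'$.

\begin{theorem}\label{thm:test}
There is an absolute constant $c_0$ for which the following holds. Using $\poly(d,1/w_0,\Delta)$ samples and time, we can construct a randomized polynomial time test which reads the first $T-1$ views of a pair and accepts or rejects it. With probability at least $0.99$ over the construction, the test has two properties on a new pair:
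\begin{itemize}
\item[(T1)] $\prob[\text{accept}\mid\omega]\ge0.9$ whenever $|e|\le2$.
\item[(T2)] If an event $\cE$ implies acceptance and $\prob[\cE]\ge w_0^2/5$, then $\E\big[|u\cdot e|\bigm|\cE\big]\le c_0$ for every unit vector $u$.
\end{itemize}
\end{theorem}

We do not claim that every distant pair is rejected. Property (T2) says only that accepted pairs are close on average in each fixed direction. This is all that the support function requires.

\subsection{Construction of the test}
Set
\[
r=\lceil\log(1/w_0)\rceil,\qquad\theta=\frac{w_0^2}{5(r+1)^2},\qquad\Lambda=\frac{400\,r\,10^{6r}}{\theta w_0}.
\]
Then $1/\theta$ and $\Lambda$ are at most $2^{O(r)}=\poly(1/w_0)$.

We shall estimate $r+1$ positive semidefinite matrices, each from new pairs. If a random matrix has mean $\Sigma$ and expected squared Frobenius norm at most $b$, let $\widehat\Sigma$ be the symmetrized average of $\lceil1600(r+1)b/\theta^2\rceil$ independent copies. By Chebyshev's inequality, $\|\widehat\Sigma-\Sigma\|\le\theta/4$ except with probability $1/(100(r+1))$. We assume from now on that all the estimates succeed. The \emph{heavy subspace} $V$ of $\Sigma$ is the span of the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $\theta/2$. It satisfies
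\begin{equation}\label{eq:heavy}
\dim V\le\min\{\operatorname{rank}\Sigma,\ 4\operatorname{tr}\Sigma/\theta\},
\qquad x^{\top}\Sigma x\le\theta|x|^2\quad\text{for all }x\perp V .
\end{equation}

The first matrix is
\[
\Sigma_0=\E\big[(A^{(1)}-A'^{(1)})(A^{(2)}-A'^{(2)})^{\top}\big]=\E[ee^{\top}],
\]
for which we can take $b=(\Delta^2+2d)^2$. Let $H$ be its heavy subspace. Since $\Sigma_0$ has rank less than $k$, we have $\dim H\le1/w_0$.

Given a pair, form the $10r$ differences $A^{(t)}-A'^{(t)}$, $t<T$. Add an independent standard Gaussian to each and project onto $H$. Arrange the results in ten \emph{chains} $Y_{i,1},\dots,Y_{i,r}$, $i\in[10]$. Given $\omega$, these vectors are i.i.d.\ and have the form
\begin{equation}\label{eq:view}
Y=\bar e+\xi+\zeta,\qquad\bar e=\Pi_He,\quad\E\xi=0,\quad\E[\xi\xi^{\top}]\preceq2I,
\end{equation}
where $\zeta$ is a standard Gaussian in $H$, independent of $\xi$.

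We define subspaces $V_s\subseteq V_{s-1}\otimes H$, starting from $V_0=\R$. Each is stored by an orthonormal basis, in the coordinates of $V_{s-1}\otimes H$. Chain $i$ computes
\[
F_{i,0}=1,\qquad G_{i,s}=F_{i,s-1}\otimes Y_{i,s},\qquad F_{i,s}=\Pi_{V_s}G_{i,s}.
\]
The means of these vectors given $\omega$ are $f_0=1$, $g_s=f_{s-1}\otimes\bar e$ and $f_s=\Pi_{V_s}g_s$.

\begin{framed}
\noindent{\bf Pair Test}

\smallskip\noindent For $s=1,\dots,r$:
\begin{enumerate}
\item A pair \emph{passes round $s$} if $|G_{i,s}|\le\Lambda$ for $i=1,\dots,8$, and
\[
|G_{1,s}\cdot G_{2,s}|\le\Lambda,\qquad|G_{3,s}\cdot G_{4,s}|\le\Lambda .
\]
\item Let $I_s$ be the indicator that the pair passes rounds $1,\dots,s$. Using new pairs, compute the heavy subspace $V_s$ of $\Sigma_s=\E\big[I_s\,G_{9,s}G_{10,s}^{\top}\big]$.
\end{enumerate}
Once $V_1,\dots,V_r$ are fixed, the test accepts a pair if $I_r=1$.
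\end{framed}

Let $\pi_s=\prob[I_s=1\mid\omega]$. Chains $9$ and $10$ play no part in $I_s$, and therefore
\begin{equation}\label{eq:sigma}
\Sigma_s=\E\big[\pi_s\,g_sg_s^{\top}\big].
\end{equation}

\subsection{The subspaces stay small}
We need to know that a pair with a large $g_s$ rarely passes. For a general polynomial of degree $t$ in Gaussians, the small ball estimate has exponent of order $1/t$ \cite{CW01}, which is too weak here. Our polynomials are affine in each view, and for these the exponent is a constant.

\begin{lemma}\label{lem:small}
Fix $\omega$, and let $Y_1,\dots,Y_t$ be independent vectors of the form \eqref{eq:view}. Let $S$ be a sum of squares of polynomials, each of which is affine in every $Y_i$ separately. If $\E S>0$, then for all $x>0$,
\[
\prob[S\le x]\le10^t\,(x/\E S)^{1/4}.
\]
\end{lemma}
\begin{proof}
By Markov's inequality it is enough to prove
\begin{equation}\label{eq:neg}
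\E\big[S^{-1/4}\big]\le10^t(\E S)^{-1/4}.
\end{equation}

First let $t=1$ and $S=p^2$, where $p=a+b\cdot(\xi+\zeta)$. For any real $a'$,
\[
\prob\big[|a'+b\cdot\zeta|\le x\big]\le\min\{x/|b|,\ 2x/|a'|\}.
\]
The first bound holds because the density of $b\cdot\zeta$ is at most $1/(2|b|)$. The second is trivial if $x\ge|a'|/2$ or $b=0$. Otherwise it holds because this density is at most $1/(2|a'|)$ at distance $|a'|/2$ or more from the origin.

By Chebyshev's inequality, $|b\cdot\xi|\ge|a|/2$ has probability at most $8|b|^2/a^2$. Conditioning on $\xi$, we get for $|b|\le|a|$ that
\[
\prob[|p|\le x]\le\frac{8|b|x}{a^2}+\frac{4x}{|a|}\le\frac{12x}{|a|}.
\]
For $|b|>|a|$ the probability is at most $x/|b|$. Since $\E p^2\le4\max\{a^2,|b|^2\}$, in both cases $\prob\big[|p|\le x\sqrt{\E p^2}\big]\le24x$. Hence
\[
\E\big[(p^2/\E p^2)^{-1/4}\big]\le\int_0^\infty\min\{1,24/y^2\}\,dy=2\sqrt{24}<10 .
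\]

Next let $t=1$ and $S=\sum_lp_l^2$. Then $S/\E S$ is a convex combination of the variables $p_l^2/\E p_l^2$. So \eqref{eq:neg} follows from the convexity of $y^{-1/4}$.

For $t>1$, let $S'=\E[S\mid Y_1,\dots,Y_{t-1}]$. Write $p_l=a_l+b_l\cdot(Y_t-\bar e)$, and let $\Gamma$ be the covariance of $Y_t$. Then $S'=\sum_l(a_l^2+|\Gamma^{1/2}b_l|^2)$ is a sum of squares of the same kind in $t-1$ vectors. The case $t=1$ gives $\E[S^{-1/4}]\le10\,\E[S'^{-1/4}]$, and induction completes the proof.
\end{proof}

\begin{claim}\label{cl:dim}
For every $s$, we have $\E[\pi_s|g_s|^2]\le10^{4r}\Lambda$ and $\dim V_s\le4\cdot10^{4r}\Lambda/\theta$. The construction uses $\poly(d,1/w_0,\Delta)$ samples and time.
\end{claim}
\begin{proof}
Fix $\omega$. The product $G_{1,s}\cdot G_{2,s}$ is affine in each of $2s$ vectors and has mean $|g_s|^2$. Its second moment is therefore at least $|g_s|^4$. By Lemma~\ref{lem:small}, it lies in $[-\Lambda,\Lambda]$ with probability at most $10^{2s}\sqrt\Lambda/|g_s|$. The same holds independently for $G_{3,s}\cdot G_{4,s}$. So $\pi_s|g_s|^2\le10^{4r}\Lambda$. The bound on $\dim V_s$ now follows from \eqref{eq:heavy} and \eqref{eq:sigma}.

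Let $\nu=\E[|G_{i,s}|^2\mid\omega]$, which does not depend on $i$. By Lemma~\ref{lem:small}, each of the eight independent conditions $|G_{i,s}|\le\Lambda$ holds with probability at most $10^s(\Lambda^2/\nu)^{1/4}$. Thus
\[
\E\big\|I_s\,G_{9,s}G_{10,s}^{\top}\big\|_F^2=\E[\pi_s\nu^2]\le10^{8r}\Lambda^4 .
\]
So $\poly(1/w_0)$ pairs suffice to estimate $\Sigma_s$, and this matrix has $\poly(1/w_0)$ rows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\begin{claim}
The test satisfies (T1).
\end{claim}
\begin{proof}
Fix $\omega$ with $|e|\le2$. By \eqref{eq:view}, $\E[YY^{\top}]\preceq7I$. Second moment matrices multiply under tensor products of independent vectors, and projections do not increase their norm. Hence $\E[G_{i,s}G_{i,s}^{\top}]\preceq7^sI$. By Claim~\ref{cl:dim}, $G_{i,s}$ lies in a space of dimension at most $D=4\cdot10^{4r}\Lambda/(\theta w_0)$. Therefore
\[
\E|G_{i,s}|^2\le7^rD,\qquad\E(G_{1,s}\cdot G_{2,s})^2\le49^rD .
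\]
By Markov's inequality, the pair fails round $s$ with probability at most
\[
\frac{10\cdot49^rD}{\Lambda^2}=\frac{40\cdot49^r\cdot10^{4r}}{\theta w_0\Lambda}\le\frac1{10r}.
\]
A union bound over the $r$ rounds proves the claim.
\end{proof}

\begin{claim}
The test satisfies (T2).
\end{claim}
\begin{proof}
Fix a unit vector $u$. Let $\bar u=\Pi_Hu$ and $z=\bar u\cdot\bar e$. We pass $\bar u$ through the same projections as the data: put $y_0=1$ and $y_s=\Pi_{V_s}(y_{s-1}\otimes\bar u)$, so that $|y_s|\le1$. Define
\[
L_0=(u-\bar u)\cdot e,\qquad L_s=(y_{s-1}\otimes\bar u-y_s)\cdot g_s\quad(s\ge1).
\]
The first factor in $L_s$ is a fixed vector of length at most $1$. It is orthogonal to $V_s$ if $s\ge1$, and to $H$ if $s=0$. As $\pi_r\le\pi_s$, equations \eqref{eq:heavy} and \eqref{eq:sigma} give
\begin{equation}\label{eq:L}
\E[\pi_rL_s^2]\le\theta\qquad(0\le s\le r).
\end{equation}

For $s\ge1$ we have $(y_{s-1}\cdot f_{s-1})\,z=y_s\cdot f_s+L_s$. Applying this $r$ times,
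\[
z^r=y_r\cdot f_r+\sum_{s=1}^rL_s\,z^{r-s}.
\]
If $|z|\ge\max\{1,|f_r|^{1/r}\}$, then dividing by $|z|^{r-1}$ gives $|z|\le|f_r|^{1/r}+\sum_{s\ge1}|L_s|$. Since $u\cdot e=z+L_0$, in all cases
\begin{equation}\label{eq:point}
|u\cdot e|\le1+|f_r|^{1/r}+\sum_{s=0}^r|L_s| .
\end{equation}

Now let $\cE$ be as in (T2). For any nonnegative function $\phi$ of $\omega$, we have $\E[\phi\mid\cE]\le5\,\E[\pi_r\phi]/w_0^2$. So \eqref{eq:L} gives $\E\big[|L_s|\bigm|\cE\big]\le\sqrt{5\theta}/w_0=1/(r+1)$. Also $|f_r|\le|g_r|$, so Claim~\ref{cl:dim} and Jensen's inequality give
\[
\E\big[|f_r|^{1/r}\bigm|\cE\big]\le\big(5\cdot10^{4r}\Lambda/w_0^2\big)^{1/(2r)}=O(1).
\]
Substituting these bounds in \eqref{eq:point} proves the claim, and with it Theorem~\ref{thm:test}.
\end{proof}

\section{From the Pair Test to the Hausdorff Problem}\label{sec:views}
We now analyze the Anchor Averaging Algorithm. Fix a test satisfying (T1) and (T2). An anchor $a$ consists of a latent point $P$ and its views. Pair it with a new sample, which has latent point $P'$, and define
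\[
p(a)=\prob[\text{accept}\mid a],\qquad x(a)=\E[P'\mid a,\text{accept}].
\]
By convexity $x(a)\in K$. The next claim shows that these points reach out to the boundary of $K$ in every direction.

\begin{claim}\label{cl:anchor}
For every unit vector $u$, with probability at least $0.4w_0$ a random anchor satisfies
\[
p(a)\ge w_0/2\qquad\text{and}\qquad u\cdot x(a)\ge h_K(u)-c_0-1 .
\]
\end{claim}
\begin{proof}
Let $v$ be a vertex with $u\cdot v=h_K(u)$. Call a sample \emph{near} if its latent point is within distance $1$ of $v$. By (T1), a pair of near samples is rejected with probability at most $0.1$. By Markov's inequality, at least a $0.8$ fraction of near anchors accept a random near sample with probability at least $1/2$. So with probability at least $0.8w_0$, an anchor is near and has $p(a)\ge w_0/2$.

Call such an anchor \emph{bad} if $u\cdot(P-x(a))>c_0$. Suppose bad anchors had probability at least $0.4w_0$. Let $\cE$ be the event that the anchor is bad and the pair is accepted. Then $\prob[\cE]\ge w_0^2/5$ and $\E[u\cdot e\mid\cE]>c_0$, contradicting (T2). The remaining anchors have $u\cdot x(a)\ge u\cdot P-c_0\ge h_K(u)-1-c_0$.
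\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:views}]
As $u$ varies, the sets of anchors in Claim~\ref{cl:anchor} are cut out of a fixed set by halfspaces in $x(a)$. They form a family of VC dimension at most $d+1$. By the $\eps$-net theorem \cite{HW87,BEHW89}, with probability at least $0.99$, a sample of size $n_1=O((d/w_0)\log(1/w_0))$ meets every set of measure at least $0.4w_0$ in such a family. We draw $n_1$ anchors and assume this event.

Test each anchor against $n_2=\lceil400\,n_1(\Delta^2+d)/w_0\rceil$ new samples. By Chebyshev's inequality, an anchor with $p(a)\ge w_0/2$ accepts fewer than $w_0n_2/4$ of them with probability at most $8/(w_0n_2)\le1/(50n_1)$.

The test does not read the last view. So, given $a$ and the set of accepted indices, the last views of the accepted samples are i.i.d.\ with mean $x(a)$ and mean squared deviation at most $\Delta^2+d$. If there are at least $w_0n_2/4$ of them, their average is within $1$ of $x(a)$, except with probability $1/(100n_1)$.

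Thus with overall probability at least $0.9$, every point of $X$ is within $1$ of $K$, and $h_{\CH(X)}(u)\ge h_K(u)-c_0-2$ for all unit $u$. That is, $\Haus(\CH(X),K)\le c_0+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Given a sample $A$, draw independent $\zeta_1,\dots,\zeta_T\sim N(0,T\sigma^2I)$, with average $\bar\zeta$. Put $A^{(t)}=A+\zeta_t-\bar\zeta$. Given $P$, these vectors are jointly Gaussian with mean $P$. The covariance of $A^{(t)}$ and $A^{(t')}$ is $T\sigma^2I$ if $t=t'$, and zero otherwise. Since $T\le21\log(1/w_0)$, Theorem~\ref{thm:views} applies with $5\eps$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topic}]
Take $T$ disjoint groups of $\lfloor m/T\rfloor$ words at random, and let the views be their frequency vectors. Each has mean $P$ and covariance at most $(2Tp_{\max}/m)I$. Theorem~\ref{thm:views} applies with $7\eps$ in place of $\eps$.
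\end{proof}

\section{From the Hausdorff Problem to the Vertices}\label{sec:vert}
We prove Theorem~\ref{thm:vert} by looking for points at which $X$ resembles the tip of a cone.

\begin{defn}
A point $x\in X$ is \emph{$t$-sharp} if there is a vector $u$ with $|u|\le1$ such that
\[
u\cdot(x-y)\ge\delta|x-y|-t\qquad\text{for all }y\in X .
\]
\end{defn}
The least such $t$ is the value of a convex program. So in polynomial time we can find a set $X'\subseteq X$ which contains all $6\rho$-sharp points and only $7\rho$-sharp points. We return a maximal subset $Q$ of $X'$ whose pairwise distances exceed $20\rho/\delta$.

\begin{claim}\label{cl:sharp1}
Every vertex $v$ of $K$ is within $3\rho/\delta$ of a $6\rho$-sharp point.
\end{claim}
\begin{proof}
Since $K$ is $\delta$-well-separated, there is a unit vector $u$ with $u\cdot(v-v')\ge\delta\Delta\ge\delta|v-v'|$ for all other vertices $v'$. By convexity, $\delta|v-y|\le u\cdot(v-y)$ on $K$. As $\delta\le1$ and $X\subseteq K+\rho B$,
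\begin{equation}\label{eq:cone}
\delta|v-y|\le u\cdot(v-y)+2\rho\qquad\text{for all }y\in X .
\end{equation}
Let $x$ maximize $u\cdot x$ over $X$. Then $u\cdot(v-x)\le\rho$, and \eqref{eq:cone} gives $\delta|v-x|\le3\rho$. For any $y\in X$,
\[
u\cdot(x-y)\ge u\cdot(v-y)-\rho\ge\delta|v-y|-3\rho\ge\delta|x-y|-6\rho .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:sharp2}
Every $7\rho$-sharp point $x$ is within $10\rho/\delta$ of a vertex of $K$.
\end{claim}
\begin{proof}
Let $u$ witness that $x$ is sharp. The function $y\mapsto\delta|x-y|-u\cdot(x-y)$ is convex and $2$-Lipschitz. It is at most $7\rho$ on $\CH(X)$, and so at most $9\rho$ on $K$. Evaluate it at a vertex $v$ maximizing $u\cdot v$. Since $u\cdot(x-v)\le\rho$, we get $\delta|x-v|\le10\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vert}]
By the two claims, $X'$ lies in the balls of radius $10\rho/\delta$ around the vertices and meets each of them. Points in the same ball are within $20\rho/\delta$ of each other. Points in different balls are at distance at least $\delta\Delta-20\rho/\delta>20\rho/\delta$. So $Q$ has exactly one point in each ball.
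\end{proof}

\section{Lower Bounds}\label{sec:lower}
We give the formal versions of the three parts of Theorem~\ref{thm:lower}. In the first two, the mass near each vertex lies exactly at the vertex.

\subsection{Spectrally bounded noise}
\begin{theorem}
Let $k\ge3$, $0<\eps\le\delta\le1/4$ and $w_0\le1/(k+1)$, with $w_0n$ an integer. There are two $\delta$-well-separated polytopes $K^+,K^-$, each with $k$ vertices and diameter $2$, and $n$ points which form a $(w_0,\eps)$-instance without outliers for both. The polytopes are at Hausdorff distance at least $2\eps/3$, and their vertex sets are at Hausdorff distance $\eps/(2\delta)$.
\end{theorem}
\begin{proof}
Let $a=\eps/(4\delta)\le1/4$ and $b=2\delta\le1/2$. With $\mathbf e_i$ the standard basis vectors, put $v^{\pm}=\pm a\mathbf e_1+b\mathbf e_2$ and
\[
K^{\pm}=\CH\{-\mathbf e_1,\ \mathbf e_1,\ v^{\pm},\ \mathbf e_3,\dots,\mathbf e_{k-1}\}.
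\]
Both have diameter $2$. Each vertex is separated from the others by at least $b$ along a coordinate direction. The vertex sets are at distance $|v^+-v^-|=2a$.

The data consist of $w_0n$ copies of each of the $k+1$ vertices that occur, with all other points at the origin. To explain the data by $K^+$, move each copy of $v^-$ in the direction $-\mathbf e_2$ until it meets the segment $[-\mathbf e_1,v^+]$. It moves by $2ab/(1+a)\le\eps$, and no other point moves, so Definition~\ref{def:inst} holds. The case of $K^-$ is symmetric.

Finally, the function $(1+a)x_2-b(x_1+1)$ is at most $0$ on $K^+$ and equals $\eps$ at $v^-$. Its gradient has length less than $3/2$.
\end{proof}

\subsection{Gaussian noise}
\begin{theorem}
Let $a\ge1$ and $w_0\le1/4$. There are two segments in $\R$ of length $O(\sigma\sqrt{a\log(1/w_0)})$, at Hausdorff distance $\Omega\big(a^{-3/2}\sigma\sqrt{\log(1/w_0)}\big)$, and a $(w_0,0)$-proximate distribution on each, with the following property. Under noise $N(0,\sigma^2)$, the two distributions of any $w_0^{-a}$ or fewer samples are within total variation distance $1/8$.
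\end{theorem}
\begin{proof}
Take $\sigma=1$, $L=\lceil2a\ln(1/w_0)\rceil$, $R=\sqrt L/10$ and $\eta=1/(72a^2)$. Let $x^*=(1+\eta)R$ and $x_i=R\cos(i\pi/L)$ for $0\le i\le L$. Lagrange interpolation gives numbers $\lambda_i$ of sign $(-1)^i$ such that $p(x^*)=\sum_i\lambda_ip(x_i)$ for every polynomial $p$ of degree at most $L$. Taking $p(x)=T_L(x/R)$, with $T_L$ the Chebyshev polynomial, we find
\[
S:=\sum_i|\lambda_i|=T_L(1+\eta)\le e^{L\sqrt{2\eta}}\le w_0^{-1/2}.
\]
Let $\nu$ be the signed measure with mass $1$ at $x^*$ and mass $-\lambda_i$ at $x_i$. Its positive and negative parts $\nu^{\pm}$ each have mass $(1+S)/2$. Let $\mu^{\pm}$ be $\nu^{\pm}/(1+S)$ together with mass $1/4$ at each of $-R$ and $R$. Since $1/(1+S)\ge w_0$, these are $(w_0,0)$-proximate distributions on $[-R,x^*]$ and $[-R,R]$ respectively. The two segments are at distance $\eta R$.

Let $m_i$ be the difference of the $i$-th moments of $\mu^+$ and $\mu^-$. Then $m_i=0$ for $i\le L$, and $|m_i|\le(2R)^i$ for all $i$. Expand the difference of the two noisy densities in Hermite polynomials. By Cauchy--Schwarz, its $L_1$ norm is at most
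\[
\Big(\sum_{i>L}\frac{m_i^2}{i!}\Big)^{1/2}\le\Big(\sum_{i>L}(e/25)^i\Big)^{1/2}\le e^{-L}\le w_0^{2a}.
\]
For $w_0^{-a}$ samples, the total variation distance is therefore at most $w_0^a/2\le1/8$.
\end{proof}

\subsection{Optimization oracles}
An exact optimization oracle for $K$ takes a unit vector $u$ and returns a point of $K$ maximizing $u\cdot x$.

\begin{theorem}
Let $\delta\le1/16$ and $k\ge\delta^{-4}$. Suppose a randomized algorithm, given an exact optimization oracle for any $\delta$-well-separated polytope with at most $k$ vertices, approximates it within Hausdorff distance $\delta\Delta/3$ with probability at least $2/3$. Then it makes $k^{\Omega(1/\delta^2)}$ queries in the worst case.
\end{theorem}
\begin{proof}
Let $b=\lfloor1/(4\delta^2)\rfloor$, $s=\lfloor\log_5\sqrt k\rfloor$ and $d=bs$. Split $\R^d$ into $b$ blocks of $s$ coordinates. In the unit sphere of each block, choose a maximal set of points at pairwise distance at least $1/2$. Each such set has at most $5^s$ points. Let $K_0$ be the convex hull of all these points. For $z\in\{-1,1\}^d$, put
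\[
y_z=\frac{2z}{b\sqrt s},\qquad K_z=\CH(K_0\cup\{y_z\}).
\]
Then $K_z$ has at most $k$ vertices and diameter at most $2$. In the direction $z/\sqrt d$, the point $y_z$ has value $2/\sqrt b$, while $K_0$ has value at most $1/\sqrt b$. Each other vertex $v$ exceeds the rest by at least $1/8$ in the direction $v$. So $K_z$ is $\delta$-well-separated.

Choose $z$ uniformly at random. The oracle answers as a fixed oracle for $K_0$ would, unless $u\cdot y_z>h_{K_0}(u)$. By maximality of the chosen sets, each block of $u$ has length at most $2h_{K_0}(u)$, and so $|u|^2\le4b\,h_{K_0}(u)^2$. Hoeffding's inequality gives, for any fixed $u$,
\[
\prob[u\cdot y_z>h_{K_0}(u)]\le e^{-d/32}.
\]
Fix the coins of an algorithm making $q$ queries. Except with probability $qe^{-d/32}$, it gives the same output on $K_z$ as on $K_0$.

If $z\cdot z'\le d/2$, the direction $z/\sqrt d$ shows that $\Haus(K_z,K_{z'})\ge1/\sqrt b\ge2\delta$, and no output is correct for both. By Hoeffding's inequality again, a fixed output is correct with probability at most $e^{-d/8}$. Hence $qe^{-d/32}+e^{-d/8}\ge2/3$. Since $d=\Omega(\delta^{-2}\log k)$, the theorem follows.
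\end{proof}

\section{Open Problems}\label{sec:open}
Three questions are left open by these results.
\begin{itemize}
\item[(i)] Corollary~\ref{cor:topic} measures the error in Euclidean norm. Can error $O(\sqrt{\log(1/w_0)/m})$ in total variation be reached in polynomial time?
\item[(ii)] The polynomial in Theorem~\ref{thm:views} has a large degree in $1/w_0$. How small can this degree be?
\item[(iii)] The factor $1/\delta$ in the vertex error is optimal for spectrally bounded noise. Is it also optimal for Gaussian noise with polynomially many samples?
\end{itemize}

\appendix
\section*{Appendix}
\subsection*{A. Some Examples}
Moving each data point separately to the nearest point of the polytope would not give Theorem~\ref{thm:spec}, even if $K$ were known.

\medskip\noindent
{\bf Example 1:} Let $K=\CH\{\mathbf e_1,\dots,\mathbf e_k\}\subseteq\R^k$, with $n/k$ latent points at each vertex. Split the points at $\mathbf e_1$ into $k-1$ equal groups, indexed by $i=2,\dots,k$, and displace group $i$ by $2\mathbf e_i$. This is a $(1/k,\eps)$-instance with $\eps=2/\sqrt{k-1}$. The nearest point of $K$ to $\mathbf e_1+2\mathbf e_i$ is $\mathbf e_i$. So the convex hull of the nearest points misses $\mathbf e_1$ by more than $1$, which is $\Omega(\eps\sqrt k)$.

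\medskip
The subspaces in Section~\ref{sec:test} cannot be taken to be the exact spans of the latent tensors, as they can for a mixture.

\medskip\noindent
{\bf Example 2:} Let $K$ be a simplex with $k$ vertices. Let $\mu$ put mass $1/(2k)$ at each vertex and spread the other half uniformly over $K$. The differences $e$ then fill a neighborhood of the origin in a space of dimension $k-1$. So the tensors $e^{\otimes s}$ span all symmetric tensors over that space. This span has dimension $\binom{k+s-2}{s}$, which is $k^{\Omega(\log k)}$ for $s=\lceil\log k\rceil$.

\end{document}
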